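\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{A short proof of the distributional expansions of powered Maxwell extremes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Huang, Liu, Wang, Tan, Hou and Pu stated three-term expansions for the distribution and the density of a fixed positive power of the maximum of an i.i.d.\ Maxwell sample, suitably normalized. We derive both from the Taylor expansion of one explicit logarithm, followed by one integration. No expansion of the Mills ratio is needed. The normalizing constants and the orders of the remainders are the original ones, and the estimates hold uniformly on bounded intervals. Four of the eight coefficients were printed incorrectly, and the theorems are proved with these corrected.
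\end{quote}

\section{Introduction}

How well the Gumbel law approximates a normalized sample maximum $M_n$ is a classical question. For normal samples, Hall \cite{Hall79} found the rate of convergence and Nair \cite{Nair} gave further terms. Hall \cite{Hall80} then considered $|M_n|^t$ and showed that, with suitable constants, the power $t=2$ improves the rate from $1/\log n$ to $1/(\log n)^2$. Zhou and Ling \cite{ZL} added the next term and treated the density.

The Maxwell distribution describes molecular speeds in an ideal gas. The convergence rate of its maxima was studied by Liu and Liu \cite{LL}, and Huang et al.\ \cite{H} carried the method of \cite{ZL} over to its powered maxima. That method expands the Mills ratio, expands several powers of the threshold, substitutes these into one another and multiplies the resulting series. The density needs a further expansion, and everything is done once for $t\ne2$ and once for $t=2$; see \cite[Lemmas 2.1 and 2.4--2.7]{H}.

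Our purpose is to give a simpler proof of the main results of \cite{H}, its Theorems 3.1 and 3.2. We start from the rescaled density of a single observation, whose logarithm is a sum of three elementary terms. Its expansion already determines that of the tail, because $(e^{-x}A)'=-e^{-x}(A-A')$. The tail computations of \cite{H} thus reduce to differentiating four polynomials. Theorem 3.1(i) of \cite{H} comes out exactly as printed. The other three parts are false as printed, and we prove them with the corrections listed in Remark \ref{re.corr}.

The individual tools are standard. Passing to a variable with a nearly exponential tail underlies \cite{Hall80} and is used systematically by Zarfaty et al.\ \cite{ZBK}. For the replacement of $F^n$ by $e^{-n(1-F)}$, see for instance Piterbarg and Scherbakova \cite{PS}. Density estimates on a growing interval are integrated by Ma and Tian \cite{MT} in their study of normal maxima. No result of these papers is assumed below.

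Throughout, $\sigma>0$ and $t>0$ are fixed, and $M_n=\max(X_1,\dots,X_n)$, where the $X_i$ are independent with cumulative distribution function (cdf) $F$ and probability density function (pdf)
\[
f(y)=\sqrt{\frac2\pi}\,\frac{y^2}{\sigma^3}\exp\left(-\frac{y^2}{2\sigma^2}\right),\qquad y>0 .
\]
Following \cite{LL}, for $n\ge3$ let $b_n>\sigma$ be the solution of
\begin{equation}\label{eq.b}
\sqrt{\frac\pi2}\,\frac{\sigma}{b_n}\exp\left(\frac{b_n^2}{2\sigma^2}\right)=n,
\qquad\text{that is,}\qquad n\sigma^2f(b_n)=b_n .
\end{equation}
All expansions are in powers of
\[
\eps=\sigma^2b_n^{-2}\sim\frac1{2\log n}.
\]
The normalizing constants are those of \cite{H}:
\begin{equation}\label{eq.cd}
\begin{aligned}
c_n&=\sigma^2tb_n^{t-2}, & d_n&=b_n^t &&\text{if } t\ne2,\\
c_n&=2\sigma^2(1+\sigma^2b_n^{-2}), & d_n&=b_n^2+2\sigma^4b_n^{-2} &&\text{if } t=2 .
\end{aligned}
\end{equation}
We write $G_n(x)=\mathbb P(|M_n|^t\le c_nx+d_n)$ and $\Lambda(x)=\exp(-e^{-x})$.

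Section 2 contains two lemmas and their proofs. The theorems are stated in Section 3, a small numerical check follows in Section 4, and Section 5 deduces the theorems from the lemmas.

\section{Auxiliary results}

For $c_nx+d_n>0$, define $z=z_n(x)$ by $(c_nx+d_n)^{1/t}=b_n\sqrt{1+2\eps z}$. By \eqref{eq.cd},
\begin{equation}\label{eq.z}
z=\frac{(1+t\eps x)^{2/t}-1}{2\eps}\quad(t\ne2),\qquad\qquad z=x+\eps(x+1)\quad(t=2).
\end{equation}
If $y=b_n\sqrt{1+2\eps v}$, then $f(y)=f(b_n)(1+2\eps v)e^{-v}$ and $dy=\sigma^2dv/y$. Hence \eqref{eq.b} gives the exact formula
\begin{equation}\label{eq.h}
h_n(x):=n\left[1-F\big((c_nx+d_n)^{1/t}\big)\right]=\int_z^\infty e^{-v}\sqrt{1+2\eps v}\,dv .
\end{equation}
Differentiating in $x$, we get
\begin{equation}\label{eq.l}
-e^xh_n'(x)=e^{\ell},\qquad\text{where}\quad \ell=x-z+\log z'+\tfrac12\log(1+2\eps z).
\end{equation}

\begin{lemma}\label{le.1}
Fix $x_0\in\mathbb R$, and put $L=\eps^{-1/2}$ and $w=1+|x|$. As $n\to\infty$, uniformly for $x_0\le x\le L$,
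\[
-e^xh_n'(x)=
\begin{cases}
1+\eps p_1+\eps^2p_2+O(\eps^3w^6), & t\ne2,\\
1+\eps^2q_1+\eps^3q_2+O(\eps^4w^4), & t=2,
\end{cases}
\]
where
\begin{equation}\label{eq.pq}
\begin{aligned}
p_1&=\tfrac12(t-2)x^2+(3-t)x,\\
p_2&=\tfrac18(t-2)^2x^4+\tfrac16(t-2)(11-5t)x^3+\tfrac12(3-t)(3-2t)x^2,\\
q_1&=-x^2+x+\tfrac12,\\
q_2&=\tfrac43x^3-2x^2-2x+\tfrac13 .
\end{aligned}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
On $[x_0,L]$ we have $\eps w^2=O(1)$ and $\eps w\to0$ uniformly. So $c_nx+d_n>0$ for large $n$, and the Taylor remainders below are uniform.

For $t\ne2$, the last two terms of $\ell$ add up to $\frac{3-t}{t}\log(1+t\eps x)$, and
\begin{align}
x-z&=\tfrac12(t-2)\eps x^2-\tfrac13(t-1)(t-2)\eps^2x^3+O(\eps^3w^4),\label{eq.xz}\\
\tfrac{3-t}{t}\log(1+t\eps x)&=(3-t)\eps x-\tfrac12t(3-t)\eps^2x^2+O(\eps^3w^3).\notag
\end{align}
Thus $\ell=\eps p_1+\eps^2r+O(\eps^3w^4)$ with $r=-\frac13(t-1)(t-2)x^3-\frac12t(3-t)x^2$. Since $\ell=O(\eps w^2)$ is bounded,
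\[
e^\ell=1+\ell+\tfrac12\ell^2+O(|\ell|^3)=1+\eps p_1+\eps^2\left(r+\tfrac12p_1^2\right)+O(\eps^3w^6),
\]
and $r+\frac12p_1^2=p_2$.

For $t=2$, we have $z=x+\eps(x+1)$ and $z'=1+\eps$, so
\begin{align*}
\ell&=-\eps(x+1)+\left(\eps-\tfrac12\eps^2+\tfrac13\eps^3\right)+\left(\eps z-\eps^2z^2+\tfrac43\eps^3z^3\right)+O(\eps^4w^4)\\
&=\eps^2\left[-\tfrac12+(x+1)-x^2\right]+\eps^3\left[\tfrac13-2x(x+1)+\tfrac43x^3\right]+O(\eps^4w^4).
\end{align*}
The brackets are $q_1$ and $q_2$. As $\ell=O(\eps^2w^2)$, we have $e^\ell=1+\ell+O(\eps^4w^4)$.
\qed

\medskip
One integration now gives the tail.

\begin{lemma}\label{le.2}
As $n\to\infty$, uniformly for $x$ in bounded intervals,
\begin{equation}\label{eq.tail}
e^xh_n(x)=
\begin{cases}
1+\eps A_1+\eps^2A_2+O(\eps^3), & t\ne2,\\
1+\eps^2B_1+\eps^3B_2+O(\eps^4), & t=2,
\end{cases}
\end{equation}
where
\begin{equation}\label{eq.AB}
\begin{aligned}
A_1&=\tfrac12(t-2)x^2+x+1,\\
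A_2&=\tfrac18(t-2)^2x^4+\tfrac16(t-2)(5-2t)x^3-\tfrac12x^2-x-1,\\
B_1&=-\left(x^2+x+\tfrac12\right),\\
B_2&=\tfrac43x^3+2x^2+2x+\tfrac73 .
\end{aligned}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
Differentiating \eqref{eq.AB} and comparing with \eqref{eq.pq} shows that
\begin{equation}\label{eq.key}
A_j-A_j'=p_j,\qquad B_j-B_j'=q_j\qquad(j=1,2).
\end{equation}
(The polynomials are found as $A_j=p_j+p_j'+p_j''+\cdots$, and likewise $B_j$.) Write the right side of \eqref{eq.tail} as $S(x)+O(\eps^m)$, where $m=3$ or $4$, and set $R(x)=h_n(x)-e^{-x}S(x)$. By \eqref{eq.key} and Lemma \ref{le.1},
\[
R'(x)=h_n'(x)+e^{-x}\big(S(x)-S'(x)\big)=O(\eps^mw^6e^{-x})\qquad\text{on }[x_0,L].
\]
At the right endpoint, $z_n(L)=L+O(1)$ by \eqref{eq.z} and \eqref{eq.xz}. Since $\sqrt{1+2\eps v}\le e^{v/2}$ for $v\ge0$ and $\eps\le\frac12$, formula \eqref{eq.h} gives $h_n(L)=O(e^{-L/2})$. The same bound holds for $e^{-L}S(L)$, so $R(L)=O(e^{-L/2})=O(\eps^m)$. As $w^6e^{-x}$ is integrable on $[x_0,\infty)$,
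\[
R(x)=R(L)-\int_x^LR'(u)\,du=O(\eps^m)
\]
uniformly on $[x_0,L]$. Since $x_0$ is arbitrary and $L\to\infty$, this proves \eqref{eq.tail}.
\qed

\section{Main result}

In both theorems $\sigma>0$ and $t>0$ are fixed, $c_n$ and $d_n$ are given by \eqref{eq.cd}, and $\eps=\sigma^2b_n^{-2}$. The polynomials are those of \eqref{eq.pq} and \eqref{eq.AB}. We begin with the cdf.

\begin{theorem}\label{th.1}
The following hold as $n\to\infty$, uniformly for $x$ in bounded intervals.

\noindent(i) If $t\ne2$, then
\[
G_n(x)=\Lambda(x)\left\{1-e^{-x}A_1\eps+e^{-x}\left[\tfrac12e^{-x}A_1^2-A_2\right]\eps^2+O(b_n^{-6})\right\}.
\]
(ii) If $t=2$, then
\[
G_n(x)=\Lambda(x)\left\{1-e^{-x}B_1\eps^2-e^{-x}B_2\eps^3+O(b_n^{-8})\right\}.
\]
\end{theorem}

The pdf has expansions of the same orders.

\begin{theorem}\label{th.2}
The following hold as $n\to\infty$, uniformly for $x$ in bounded intervals.

\noindent(i) If $t\ne2$, then
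\[
G_n'(x)=\Lambda'(x)\left\{1+P_1\eps+P_2\eps^2+O(b_n^{-6})\right\},
\]
where
\[
P_1=p_1-e^{-x}A_1,\qquad P_2=p_2-e^{-x}(A_2+p_1A_1)+\tfrac12e^{-2x}A_1^2 .
\]
(ii) If $t=2$, then
\[
G_n'(x)=\Lambda'(x)\left\{1+Q_1\eps^2+Q_2\eps^3+O(b_n^{-8})\right\},
\]
where $Q_j=q_j-e^{-x}B_j$ for $j=1,2$.
\end{theorem}

\begin{remark}\label{re.corr}
The coefficients in \cite{H} carry powers of $\sigma$, which we have absorbed into $\eps$. With this convention, $A_1$, $A_2$, $B_1$ and $Q_1$ agree with \cite{H}. The other four differ. Since the coefficients of an asymptotic expansion are unique, their printed forms cannot hold.
\begin{enumerate}
\item[(a)] In $B_2$, and in the copy of $B_2$ inside $Q_2$, the term $+2x$ is printed as $-2x$. The slip occurs in \cite[(2.25)]{H}, where $-2(1+x-2x^2)+4x+3$ is evaluated as $4x^2-2x+1$ instead of $4x^2+2x+1$.
\item[(b)] In $P_1$, the term $\frac12(t-2)x^2$ of $p_1$ is printed without the factor $\frac12$, which is lost in the last step of the proof of \cite[Lemma 2.5]{H}.
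\item[(c)] The printed $P_2$ has $p_2/x$ in place of $p_2$. Its coefficient of $-e^{-x}$ also differs from the correct one,
\[
A_2+p_1A_1=\tfrac38(t-2)^2x^4+\tfrac16(t-2)(17-5t)x^3+\tfrac12(3-t)x^2-(t-2)x-1 .
\]
\end{enumerate}
For $t=2$, formula (2.9) of \cite{H} first introduces a constant $\bar c_n=c_n(1-2\eps^3+O(\eps^4))$ and then replaces it by the $c_n$ of \eqref{eq.cd}, which is the one used in its proofs. Keeping $\bar c_n$ does not explain (a): by the uniformity in Theorem \ref{th.1}, it would change the term $2x$ of $B_2$ to $4x$.
\end{remark}

\begin{remark}
The rate of convergence is $1/\log n$ for $t\ne2$ and $1/(\log n)^2$ for $t=2$, as observed in \cite{H}. For the cdf, no other linear normalization improves this order at all three points $x=-1,0,1$. To see this, let $(k,C)=(1,A_1)$ if $t\ne2$ and $(k,C)=(2,B_1)$ if $t=2$. Theorem \ref{th.1} gives
\[
-\log(-\log G_n(y))=y-\eps^kC(y)+o(\eps^k)
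\]
uniformly on bounded intervals. Suppose that $G_n(\alpha_nx+\beta_n)=\Lambda(x)+o(\eps^k)$ for $x=-1,0,1$. By monotonicity $\alpha_nx+\beta_n\to x$, and so $\alpha_nx+\beta_n-x=\eps^kC(x)+o(\eps^k)$ at these points. Taking the second difference gives $C(1)-2C(0)+C(-1)=0$, which is impossible because $C$ has degree exactly two.
\end{remark}

\section{Numerical analysis}

This section illustrates corrections (a) and (b) and is not used in the proofs. By \eqref{eq.z} and \eqref{eq.h}, $h_n$ depends on $n$ and $\sigma$ only through $\eps$, which we may treat as a continuous parameter. At $x=1$, consider
\[
D_1=\frac{-e\,h_n'(1)-1}{\eps}\quad(t=1),\qquad\qquad
D_2=\frac{e\,h_n(1)-1-\eps^2B_1(1)}{\eps^3}\quad(t=2).
\]
By the lemmas, $D_1\to p_1(1)=3/2$ and $D_2\to B_2(1)=23/3$. The coefficients printed in \cite{H} would require the limits $1$ and $11/3$. Table \ref{tab.1} gives rounded values obtained from \eqref{eq.h} and \eqref{eq.l}, with the integral evaluated by repeated integration by parts.

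\begin{table}[htbp]
\centering
\begin{tabular}{lcc}
\hline
$\eps$ & $D_1$ & $D_2$\\
\hline
0.02 & 1.5024 & 6.990\\
0.01 & 1.5012 & 7.306\\
0.005 & 1.5006 & 7.480\\
\hline
limit proved here & 1.5000 & 7.667\\
limit implied by \cite{H} & 1.0000 & 3.667\\
\hline
\end{tabular}
\caption{Scaled remainders at $x=1$}\label{tab.1}
\end{table}

\section{Proof of main result}

\noindent\textbf{Proof of Theorems \ref{th.1} and \ref{th.2}.}
Let $x$ range over a bounded interval and let $n$ be large. Since $M_n>0$ almost surely, the definition of $h_n$ gives
\[
G_n=(1-h_n/n)^n,\qquad G_n'=-h_n'\,(1-h_n/n)^{n-1}.
\]
By Lemma \ref{le.2}, $h_n$ is bounded, so both powers equal $e^{-h_n}(1+O(1/n))$. Moreover, $1/n=O(\eps^4)$ by \eqref{eq.b}. With $\delta=h_n(x)-e^{-x}$, it follows that
\begin{equation}\label{eq.fin}
\frac{G_n(x)}{\Lambda(x)}=e^{-\delta}\big(1+O(\eps^4)\big),\qquad
\frac{G_n'(x)}{\Lambda'(x)}=-e^xh_n'(x)\,e^{-\delta}\big(1+O(\eps^4)\big).
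\end{equation}
Inserting Lemma \ref{le.2} into $e^{-\delta}=1-\delta+\frac12\delta^2+O(|\delta|^3)$, we get
\[
e^{-\delta}=
\begin{cases}
1-\eps e^{-x}A_1+\eps^2\left(\frac12e^{-2x}A_1^2-e^{-x}A_2\right)+O(\eps^3), & t\ne2,\\[2pt]
1-\eps^2e^{-x}B_1-\eps^3e^{-x}B_2+O(\eps^4), & t=2 .
\end{cases}
\]
By the first formula in \eqref{eq.fin}, this is Theorem \ref{th.1}. For the second formula, Lemma \ref{le.1} tells us to multiply by $1+\eps p_1+\eps^2p_2+O(\eps^3)$ when $t\ne2$, and by $1+\eps^2q_1+\eps^3q_2+O(\eps^4)$ when $t=2$. The resulting coefficients are $P_1,P_2$ and $Q_1,Q_2$ respectively, which proves Theorem \ref{th.2}.
\qed

\end{document}
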